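# Polynomially Many Small Networks Approximate the Euclidean Traveling Salesman Value Function in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

Network-based approximate dynamic programming replaces a value function by a sum of functions, each constant on the nodes of a small network of aggregated states. We prove that this architecture is accurate for the Euclidean traveling salesman problem. Fix the dimension and an accuracy $\varepsilon>0$. For any $n$ cities there are polynomially many networks, and one set of weights, whose sum is a lower bound on the optimal cost-to-go and within a factor $1-\varepsilon$ of it at every one of the exponentially many states. Each network records only the stage, the current city, and the number of unvisited cities in one fixed set. The weights are constructed directly, with polynomially many real arithmetic operations, rather than by solving an approximate linear program. Two simpler architectures fail in the plane already at $\varepsilon=1/10$. A single network needs exponentially many nodes, and among networks that track individual cities, however many are used, some must track $\Omega(\sqrt n)$ cities. The proof combines a locally computable light spanner, a shallow arrangement of its cycles, and nested sampling.

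*Key words*: approximate dynamic programming, network basis functions, traveling salesman problem

## 1. Introduction

The cost of visiting a set of customers enters most routing, dispatching, and location models. For the traveling salesman problem (TSP), the costs of all sets together form the value function of the dynamic program of Bellman (1962) and Held and Karp (1962), which has exponentially many states. Approximate dynamic programming replaces this function by a linear combination of basis functions, called a value function approximation (VFA). Its standard error bounds are relative to the best approximation in the span of the basis (de Farias and Van Roy 2003). They are informative only if some small basis is accurate.

Nadarajah and Cire (2020) propose basis functions defined by networks that aggregate the state space. Their approximate linear program (ALP) combines several such networks and performs well on a routing application. They prove that the combined bound is no worse than that of any one network, and that repeated disaggregation makes it exact. These results do not limit how large the networks become. It is thus natural to ask whether a sum of small networks can represent the value function of a hard problem when a single small network cannot.

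We answer this question affirmatively for the Euclidean TSP in any fixed dimension. Let $V(U,i)$ be the length of a shortest path that starts at city $i$, visits the set $U$, and ends at the depot. For fixed $\varepsilon>0$ we construct polynomially many sets $A_k$ and weights $\beta_{k,i}$ such that

$$
(1-\varepsilon)V(U,i)\;\le\;\sum_k\beta_{k,i}\,\mathbb 1(U\cap A_k=\emptyset)\;\le\;V(U,i)\qquad\text{for all }(U,i).
$$

Nothing is assumed about how the cities are distributed, and the weights do not depend on $U$. We also show that the conclusion fails for a single network of subexponential width, and for sums of networks that each track $o(\sqrt n)$ cities.

The difficulty is that tour length is not a local quantity. Whether a thin strip of cities should be traversed once or twice depends on distant parts of the tour and on small features inside the strip, and such dependencies occur at every scale. We build a spanner from coarse to fine scales in which the steps that create cycles have small total size. After a small fraction of its length is ignored, the cycles form a forest of constant height. A sample of constantly many edges then estimates the cost of each tree. The probability and the value of each sample can be read off from whether certain cubes contain unvisited cities, so the expected estimate has the form displayed above.

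The result concerns the expressive power of network basis functions. The degree of our polynomial grows very rapidly with $1/\varepsilon$ and the dimension. We prove directly that the VFA is a lower bound, and we do not claim that it satisfies the one-step inequalities of the ALP.

We review related work in §2 and give background in §3. The main results are in §4 and the construction is in §5. We conclude in §6. All proofs are in the appendix.

## 2. Literature Review

State aggregation for routing goes back to Christofides et al. (1981). Toriello (2014) derives TSP bounds from ALPs, and Nadarajah and Cire (2020) introduce the sums of networks studied here. The weights in these models are optimized for the initial state. Polyhedral bounds are likewise computed for one set of cities at a time. Even on random Euclidean instances, the subtour bound strengthened by combs of bounded size leaves a constant gap (Pegden and Sevekari 2020).

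The approximation schemes of Arora (1998), Mitchell (1999), and Rao and Smith (1998) evaluate any one state to arbitrary accuracy, but they do not place the value function near a small linear space. Formulas for tour length, beginning with Beardwood et al. (1959), assume randomly located cities.

The closest precedent that we know concerns spanning trees. Building on Chazelle et al. (2005), Frahling et al. (2008) estimate the weight of a Euclidean minimum spanning tree within $1+\varepsilon$ from local patterns of occupied grid cells. This determines tour length only within a factor of about two. In the different setting of distance queries to a general metric, Azarmehr and Behnezhad (2026) recently improved on the factor two. We are not aware of an earlier linear architecture of polynomial size that approximates Euclidean tour length within $1+\varepsilon$ on all subsets.

Our proof uses several known ideas:

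- Light spanners and shifted dissections are from Arora (1998) and Rao and Smith (1998).
- Inserting points into locally straight curves follows Jones (1990), and stopping when the direction drifts follows David and Semmes (1991).
- Cutting a hierarchy into bands is in the spirit of Baker (1994), Erlebach et al. (2005), and Dvořák and Sereni (2020).
- Nested sampling in a dynamic program appears in Kearns et al. (2002).
- The two lower bounds adapt arguments of Alon et al. (1999) and Nisan and Szegedy (1994).

## 3. Background Material

We describe the dynamic program and its networks in §3.1 and state two known facts in §3.2.

### 3.1. Dynamic Program and Network Basis Functions

The cities $0,1,\dots,n$ are points of $\mathbb R^d$, $d\ge2$, not necessarily distinct. City $0$ is the depot, and $c(\cdot,\cdot)$ is Euclidean distance. A state $(U,i)$ consists of the unvisited set $U\subseteq\{1,\dots,n\}$ and the current city $i\notin U$. The value function satisfies

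$$
V(U,i)=\min_{j\in U}\{c(i,j)+V(U\setminus\{j\},j)\},\qquad V(\emptyset,i)=c(i,0).\tag{DP}
$$

We allow $i=0$ for every $U$, so $V(U,0)$ is the optimal tour length of $U\cup\{0\}$. A stage consists of the states with a given value of $|U|$.

A *network* partitions each stage into nodes, in such a way that two states in the same node remain in a common node after the same feasible action. Its *width* is the largest number of nodes in a stage. A VFA over $K$ networks assigns a weight to every node, and evaluates a state by adding the weights of its $K$ nodes.

A set $A$ of cities defines two networks:

- The *subset network* aggregates states with equal $(|U|,\,i,\,U\cap A)$.
- The *counting network* aggregates states with equal $(|U|,\,i,\,|U\cap A|)$. Its width is at most $(n+1)^2$.

### 3.2. Tours in Graphs and Flatness of Curves

A *tour* of a connected multigraph $G$ with edge set $E$ is a vector $m\in\{0,1,2\}^E$ with even degrees and connected spanning support. Fix a basis $\mathcal C$ of the cycle space of $G$ over $\mathbb F_2$. Let $a_e\in\mathbb F_2^{\mathcal C}$ indicate the basis cycles that contain $e$. The even subgraphs are the sets $\{e:a_e\cdot y=1\}$ for $y\in\mathbb F_2^{\mathcal C}$, and the cuts are the edge sets whose vectors sum to zero. This gives the following description.

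**Fact 1.** *Tours correspond to pairs $(y,Z)$ in which $y\in\mathbb F_2^{\mathcal C}$, $Z\subseteq\{e:a_e\cdot y=0\}$, and the family $(a_e)_{e\in Z}$ is linearly independent. The multiplicity $m_e$ is $0$ if $e\in Z$, is $1$ if $a_e\cdot y=1$, and is $2$ otherwise.*

For a cube $Q$, let $\alpha Q$ be the concentric cube with $\alpha$ times its side.

**Fact 2** (Jones 1990, Okikiolu 1992). *Let $\Gamma\subset\mathbb R^d$ be a curve of finite length. Let $\omega_\Gamma(Q)$ be the smallest radius of a cylinder about a line that contains $\Gamma\cap3Q$. Then*

$$
\sum_{Q\text{ dyadic}}\frac{\omega_\Gamma(Q)^2}{\operatorname{side}(Q)}\le C_d\operatorname{length}(\Gamma),
$$

*where $C_d$ depends only on $d$.*

## 4. Network Approximation of the Value Function

We state the main theorem in §4.1 and the lower bounds in §4.2. In §4.3 we reduce the main theorem to a statement about grids.

### 4.1. Multiple Counting Networks

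An *operation* is an arithmetic operation, square root, or comparison of real numbers.

**Theorem 1.** *For every $d\ge2$ and $\varepsilon\in(0,1)$ there is a constant $\gamma$ with the following property. For any depot and $n\ge2$ cities in $\mathbb R^d$, there are $K\le n^\gamma$ sets $A_1,\dots,A_K$ of cities and real weights $\beta_{k,i}$ such that*

$$
\hat V(U,i):=\sum_{k=1}^K\beta_{k,i}\,\mathbb 1(U\cap A_k=\emptyset)
$$

*satisfies*

$$
(1-\varepsilon)V(U,i)\le\hat V(U,i)\le V(U,i)\qquad\text{for every state }(U,i).\tag{1}
$$

*The sets and weights can be computed deterministically with $n^\gamma$ operations.*

The function $\hat V$ is a VFA over the counting networks of $A_1,\dots,A_K$.

*Example 1.* Suppose the cities lie on a ray, at distances $0=p_0<p_1<\dots<p_n$ from the depot. Then

$$V(U,0)=2\sum_{k=1}^n(p_k-p_{k-1})\bigl(1-\mathbb 1(U\cap\{k,\dots,n\}=\emptyset)\bigr).$$

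Theorem 1 says that a formula of this type survives in every fixed dimension, up to the factor $1-\varepsilon$. ■

Because the weights do not depend on $U$, we can take expectations in (1).

**Corollary 1.** *In the setting of Theorem 1, for any random customer set $U$, the quantity $\sum_k\beta_{k,0}\Pr(U\cap A_k=\emptyset)$ lies between $(1-\varepsilon)\mathbb E V(U,0)$ and $\mathbb E V(U,0)$. In particular, when customers appear independently with given probabilities, the expected optimal tour length can be approximated deterministically within a factor $1-\varepsilon$ with polynomially many operations.*

### 4.2. Single Networks and Subset Networks

**Theorem 2.** *Let $\varepsilon=1/10$. Each of the following holds for a family of instances in $\mathbb R^2$ with $n\to\infty$.*

*(a) If a VFA over any networks satisfies (1), then the product of their widths is $2^{\Omega(n)}$.*

*(b) If a VFA over the subset networks of $A_1,\dots,A_K$ satisfies (1), then $\max_k|A_k|=\Omega(\sqrt n)$, whatever the value of $K$.*

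Theorems 1 and 2(a) together show that adding networks can be exponentially more economical than refining one.

### 4.3. Reduction to a Grid

Let $N$ be a power of two and fix $s,t\in\{0,\dots,N-1\}^d$. For a subset $X$ of this grid that contains $s$ and $t$, let $T=T(X)$ be the length of a shortest path from $s$ to $t$ that visits $X$. A cube is *occupied* if it meets $X$.

**Proposition 1.** *Fix $d$ and $\varepsilon$, and let $N$ be sufficiently large. There is a function $Y(X)$ such that $|Y(X)-T(X)|\le\varepsilon T(X)$ whenever $\operatorname{diam}X\ge N/5$. It is a sum of $N^{O(1)}$ terms, each depending only on the occupancy of $O(\log N)$ fixed dyadic cubes. The terms can be tabulated with $N^{O(1)}$ operations.*

## 5. Local Construction

We build a graph on $X$ in §5.1, arrange its cycles in a forest in §5.2, and define $Y$ in §5.3.

The constants $\Lambda,\delta,g,M,D$ are chosen in this order. The notation $O(\cdot)$ hides factors that depend on $d$ and on the constants already chosen, but not on $N$ or $X$. We take an integer $\Lambda\ge200d$, and $\delta\in(0,1/10)$ with $(\cos\delta)^{-2\Lambda}\le1+1/\Lambda$.

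### 5.1. Insertion Procedure

**Points.** Let $r_0$ be the power of two with $2\sqrt dN\le\Lambda r_0<4\sqrt dN$. Level $\ell$ has scale $r_\ell=2^{-\ell}r_0$, and the last level has scale $1/2$. The *cells* of level $\ell$ are the half-open dyadic cubes of side $r_\ell$. The *index distance* of two such cells is the maximum-norm distance of their integer indices. The *representative* of an occupied cell is the point of $X$ reached by always descending to the first occupied subcube.

We process the levels in order. Within a level, cells are processed in $O(1)$ rounds, according to their indices modulo $30d\Lambda$. An occupied cell inserts its representative unless a point has already been inserted within index distance one. The following properties are immediate:

- During level $\ell$, inserted points are at least $r_\ell$ apart.
- After level $\ell$, every point of $X$ is within $2\sqrt d\,r_\ell$ of an inserted point.
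- After the last level, all of $X$ has been inserted.

For a point $z$ inserted at level $\ell$, write $r(z)=r_\ell$. Let $B(z)$ consist of $z$ and the earlier points whose cells are within index distance $\Lambda$ of its cell. This set contains all earlier points within distance $\Lambda r(z)$ of $z$.

At level $\ell$ we *round* a point to the center of its dyadic cube of side $\kappa r_\ell$. Here $\kappa$ is a power of two so small that rounding turns any segment of length at least $r_\ell$ by at most $\delta/8$.

**Edges.** An edge is *live* or *frozen*. A newly added live edge stores the direction of the segment between its rounded ends.

At level $0$, we join every two inserted points by a live edge. Let $s'$ and $t'$ be the first of these points within index distance one of $s$ and $t$, respectively. If $s'\ne t'$, we also add a frozen *virtual edge* $s't'$. All of level $0$ counts as one *event*, located at its first point.

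Every later point $z$ is handled by one of two steps:

1. *Subdivision.* Suppose there is a live edge $ab$, with $a,b\in B(z)$ and stored direction $u$, such that all rounded segments between points of $B(z)$ make an angle of at most $3\delta/4$ with the line $\mathbb Ru$, and $z$ is the only point of $B(z)$ between $a$ and $b$ in the order along $u$. Replace the first such edge by live edges $az$ and $zb$, both storing $u$.
2. *Event.* Otherwise, freeze all live edges with both ends in $B(z)$, and add a new live edge between every two points of $B(z)$.

Let $G$ be the final graph and $c(e)$ the Euclidean length of an edge $e$. The *descendants* of an edge are the edge itself and all edges obtained from it by subdivisions. Its *final length* is the total length of its descendants in $G$. These descendants form a path that stays within angle $\delta$ of the stored direction. Hence

$$
\text{the final length of an edge } f \text{ is at most } c(f)/\cos\delta\le2c(f).\tag{2}
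$$

A subdivision creates an obtuse angle, so both new edges are shorter than the old one. An edge created at level $\ell$ has length between $r_\ell$ and $O(r_\ell)$, so any two points are joined by $O(1)$ parallel edges.

For weights $w\ge0$ on the edges of $G$, define

$$\operatorname{opt}(w)=\min_{\text{tours }m}\ \sum_ew_e\,\mu_e(m_e).$$

Here $\mu_e(m_e)=m_e$ for an ordinary edge, and $\mu_e(m_e)=2\cdot\mathbb 1(m_e\ne1)$ for the virtual edge. In both cases $0\le\mu_e\le2$.

**Lemma 1.** *After level $0$ and after each later insertion, any two inserted points $x,y$ are joined by a path of ordinary edges whose final length is at most $(1+50\sqrt d/\Lambda)\,c(x,y)$. Moreover, $\Lambda$ can be chosen so that $|\operatorname{opt}(c)-T|\le\varepsilon T$ whenever $\operatorname{diam}X\ge N/5$.*

**Lemma 2.** *If $\operatorname{diam}X\ge N/5$, then $\sum_{\text{events }z}r(z)=O(T)$.*

**Cycles.** At level $0$, take any cycle basis. At a later event $z$, add the new edges one at a time, beginning with an edge at $z$. Each further edge closes a cycle with the first simple path between its ends whose cells are all within index distance $10d\Lambda$ of the cell of $z$. Such a path exists by Lemma 1, whose stretch is at most two. All choices of a "first" object use fixed orders on cells and on parallel edges. Carried through later subdivisions, these cycles form a basis $\mathcal C$ of the cycle space of $G$. Each event creates $O(1)$ of them.

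Let $\bar z$ be the center of the cell in which $z$ is inserted. By (2), there is a constant $\Lambda'$ with the following property:

> (P) An edge that is added, subdivided, or placed on a new cycle when $z$ is inserted has length at most $\Lambda'r(z)$, and all its descendants lie within $\Lambda'r(z)$ of $\bar z$.

### 5.2. Shallow Forest

Let $b_\ell=2^gr_\ell$, where $2^g\ge4\Lambda'$. The *boxes* of level $\ell$ are the dyadic cubes of side $b_\ell$, translated by one vector drawn uniformly from $\{0,\dots,b_0-1\}^d$. The same vector is used at all levels. For a box $Q$ of level $\ell$, write $r(Q)=r_\ell$. We use the following terms:

- The box of an event $z$ is the box of its level that contains $\bar z$. Such boxes are *active*. The event is *cut* if its box does not contain the ball of radius $\Lambda'r(z)$ about $\bar z$.
- A box of level $\ell$ is *marked* if it is within distance $14\sqrt d\,b_\ell$ of an active box of that level.
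- The *depth* of a box is the number of marked boxes that strictly contain it. Its *band* is $\lfloor(\text{depth}+\nu)/M\rfloor$, where $\nu$ is uniform on $\{0,\dots,M-1\}$.
- The *support* of an edge $e$ of $G$ consists of the event that added its earliest ancestor and the events that created a cycle through $e$. The edge is *kept* if no event in its support is cut and all their boxes have the same band. Otherwise it is *discarded*.
- For a box $Q$ of level $\ell$, $F(Q)$ is the set of edges present at the end of level $\ell$ whose two ends lie in level-$\ell$ cells that meet $2Q$.

We now define a rooted forest. Let $Q'$ be an active box, and let $Q$ be the smallest active box that strictly contains it. Then $Q'$ is a child of $Q$ if they have the same band and some edge of $F(Q')$ descends from an edge of $F(Q)$. If this fails, or if no such $Q$ exists, $Q'$ is a root. Each kept edge is a child of the smallest box in its support. The *size* of a box $Q$ is $r(Q)$, and the size of an edge $e$ is $c(e)$.

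**Lemma 3.** *The constants $g$ and $M$ can be chosen so that the following hold for some constant $C_1\ge1$.*

*(a) If $\operatorname{diam}X\ge N/5$, the expected total length of the discarded edges is at most $\varepsilon T$.*

*(b) Every root path contains at most $M$ boxes. If $e$ is kept, the box of every event in its support is an ancestor of $e$.*

*(c) The sizes of the children of a box $Q$ sum to at most $C_1r(Q)$.*

A *probe* at a point $x$ reports the occupancy of all dyadic cubes of each side $\varrho\in[\kappa/2,r_0]$ that lie within distance $R\varrho$ of $x$, where $R$ is a constant. It thus concerns $O(\log N)$ fixed cubes. We name an edge of $G$ by its two ends and its rank among parallel edges. We name a cycle by the level and cell of its event and a serial number.

**Lemma 4.** *Fix the translation and $\nu$, and let $R$ be sufficiently large. A probe at the center of a box determines whether the box is active, whether it is a root, and its parent. Probes at the two ends of a named edge determine whether it belongs to $G$, whether it is virtual, whether it is kept, its parent, and its vector $a_e$.*

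### 5.3. Nested Sampling

For every vertex $v$ of the forest we define random weights $\hat w_v$ on the kept edges below $v$.

If $v$ is an edge, $\hat w_v$ puts weight $c(v)$ on $v$. If $v$ is a box $Q$, we make $D$ independent draws. Each draw selects the child $v'$ with probability

$$p_{v'}=\frac{\operatorname{size}(v')}{C_1r(Q)},$$

and selects nothing with the remaining probability. This is possible by Lemma 3(c). A draw that selects $v'$ yields an independent copy of $\hat w_{v'}/p_{v'}$, and an empty draw yields zero. The vector $\hat w_Q$ is the average of the $D$ draws.

By induction, $\mathbb E\hat w_v$ equals $c$ on the kept edges below $v$. The vector $\hat w_v$ has at most $D^M$ nonzero entries, and they sum to at most $C_1^j\operatorname{size}(v)$ if paths down from $v$ contain at most $j$ boxes. Let $c^{\rm kept}$ be $c$ with the discarded entries set to zero.

**Lemma 5.** *Fix the translation and $\nu$. Then*

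$$
0\le\operatorname{opt}(c^{\rm kept})-\sum_{\text{roots }Q}\mathbb E\operatorname{opt}(\hat w_Q)\le\frac{C_2}{\sqrt D}\sum_{\text{events }z}r(z),
$$

*where the constant $C_2$ does not depend on $D$.*

The function in Proposition 1 is

$$
Y(X)=\mathbb E\sum_{\text{roots }Q}\operatorname{opt}(\hat w_Q),\tag{3}
$$

where the expectation is over the translation, $\nu$, and the draws.

## 6. Conclusions

In fixed dimension and at any fixed accuracy, the value function of the Euclidean TSP is uniformly close to the span of polynomially many counting networks. Neither a single small network nor networks that track few individual cities have this property. This gives a theoretical reason for combining networks, and it points to groups of nearby cities as the information that they should track.

We leave three questions open: whether the degree of the polynomial can be made independent of the accuracy, whether the weights can also be made to satisfy the one-step ALP inequalities, and whether a similar representation exists for the value function of the weighted latency problem.

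# Appendix

## EC.1. Proofs for §5

**Proof of Lemma 1.** Let $\lambda=1/\cos\delta$. Call two inserted points $z,y$ *near* if $z$ is the later one and $c(z,y)\le\Lambda r(z)$. We show by induction on $j$ that a near pair with $c(z,y)\le j\,r(z)/2$ is joined, once $z$ has been handled, by a path of final length at most $\lambda^jc(z,y)$.

If $z$ and $y$ receive a direct edge, this follows from (2). Otherwise $z$ subdivides an edge $ab$, and we may assume that $a$ lies between $z$ and $y$ along the stored direction. All segments in $B(z)$ are within angle $\delta$ of that direction, so

$$c(z,a)+c(a,y)\le\lambda c(z,y),\qquad c(a,y)\le c(z,y)-r(z)/2.$$

The pair $a,y$ is near, and the scale of its later point is at least $r(z)$. By induction we obtain a path of final length at most $\lambda c(z,a)+\lambda^{j-1}c(a,y)\le\lambda^jc(z,y)$. Taking $j=2\Lambda$ shows that near pairs have stretch at most $1+1/\Lambda$.

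For general pairs we use induction on $c(x,y)$. Let $\ell\ge0$ be the largest integer with $\Lambda2^{-\ell}r_0\ge2c(x,y)$. If both points were inserted by level $\ell$, they are near. Otherwise level $\ell$ is complete. There are then points $x',y'$, inserted by level $\ell$, within distance $2\sqrt d\,r_\ell<8\sqrt d\,c(x,y)/\Lambda$ of $x$ and $y$, respectively. They are equal or near. By induction, the pairs $x,x'$ and $y,y'$ have stretch at most two. The stretch of $x,y$ is therefore at most

$$(1+1/\Lambda)(1+16\sqrt d/\Lambda)+32\sqrt d/\Lambda\le1+50\sqrt d/\Lambda.$$

Let $T'$ be the length of a shortest path from $s'$ to $t'$ that visits $X$. Since $T\ge N/5$, we have $|T'-T|\le4\sqrt d\,r_0\le80dT/\Lambda$. Route this path in $G$, add the virtual edge once if it exists, and reduce multiplicities above two in steps of two. This gives $\operatorname{opt}(c)\le(1+50\sqrt d/\Lambda)T'$.

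Conversely, take any tour. If it uses the virtual edge once, delete that edge. If it uses the virtual edge zero times or twice, use it exactly once. The result is a walk from $s'$ to $t'$ through $X$ whose length is at most the cost of the tour. When $s'=t'$, the tour is already such a walk. Hence $\operatorname{opt}(c)\ge T'$, and it suffices to take $\Lambda$ large. □

**Proof of Lemma 2.** We first record an invariant. A point $w$ *blocks* a pair $a,b$ if $c(a,w)$ and $c(w,b)$ are both less than $c(a,b)$.

> (I) Between insertions at level $\ell$, two inserted points at distance at most $\Lambda r_\ell$ that are not blocked by an inserted point are joined by a live edge.

This holds after level $0$. An event at $z$ preserves it, since all pairs in $B(z)$ receive live edges. A subdivision of $ab$ by $z$ also preserves it: the point $z$ blocks $a,b$, and $a$ or $b$ blocks $z,y$ for every other $y\in B(z)$.

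Let $\Gamma$ be an optimal path for $T$, closed by the segment $ts$. Its length is at most $2T$. Let $\omega(z)$ be the smallest radius of a cylinder that contains the points of $X$ within distance $2\Lambda\sqrt d\,r(z)$ of $z$. This ball contains $B(z)$ and lies in $3Q$ for a dyadic cube $Q\ni z$ of side $\Theta(r(z))$. Each such $Q$ is used by $O(1)$ points, so Fact 2 gives

$$\sum_{z\in X}\omega(z)^2/r(z)=O(T).\tag{EC.1}$$

Only $O(1)$ points have $\Lambda r(z)>N$. They include all of level $0$ and contribute $O(N)=O(T)$. By (EC.1), the events with $\omega(z)\ge\delta r(z)/100$ also contribute $O(T)$.

Consider a remaining event $z$ and write $r=r(z)$. All segments between points of $B(z)$ make an angle of at most $\delta/40$ with the axis of its cylinder. Order $B(z)$ along this axis. There are two cases.

*Case 1: $B(z)$ has points within distance $\Lambda r/4$ of $z$ on both sides.* Let $a$ and $b$ be the neighbors of $z$ in the order. Both are within $\Lambda r/4$ of $z$. An earlier point blocking $a,b$ would be within $3\Lambda r/4$ of $z$, and hence in $B(z)$. It would then lie beyond $a$ or $b$ and form an obtuse angle there, which is incompatible with blocking. By (I), there is a live edge $ab$. Let $u$ be its stored direction.

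Since the subdivision test failed, some segment in $B(z)$ makes an angle greater than $\delta/2$ with $\mathbb Ru$. The edge $ab$ therefore makes an angle greater than $\delta/4$ with $\mathbb Ru$. We charge $r\le c(a,b)$ to this edge. It is now frozen, so it belongs to $G$ and is charged only once.

Let $f$ be an ordinary edge added by an event, with exact unit direction $u_f$. Orient its descendants $e$ in $G$ along the path that they form, with unit directions $u_e$. Since $\sum_ec(e)u_e=c(f)u_f$,

$$\sum_ec(e)\|u_e-u_f\|^2=2\Bigl(\sum_ec(e)-c(f)\Bigr).\tag{EC.2}$$

The direction $u_f$ is within $\delta/8$ of the stored one, so every charged descendant has $\|u_e-u_f\|\ge\delta/10$.

The difference on the right of (EC.2) is the sum of the increments $c(a',z')+c(z',b')-c(a',b')$ over the subdivisions of descendants of $f$. Each triangle $a'z'b'$ is obtuse at $z'$, so its altitude $H$ from $z'$ is its minimum width. Measuring its width perpendicular to the axis of the cylinder of $z'$ gives $H\le2\omega(z')$. The increment is thus at most

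$$H^2/c(a',z')+H^2/c(z',b')\le8\,\omega(z')^2/r(z').$$

Summing over $f$ and using (EC.1), the charged edges have total length $O(T)$.

*Case 2: for a unit vector $v$ along the axis, $B(z)$ has no point $x$ within distance $\Lambda r/4$ of $z$ with $\langle x-z,v\rangle>0$.* Every point of $X$ is within $4\sqrt d\,r\le\Lambda r/8$ of a point inserted at an earlier level. Hence

$$\langle x-z,v\rangle\le4\sqrt d\,r\qquad\text{for all }x\in X\text{ with }c(x,z)\le\Lambda r/8.\tag{EC.3}$$

If a segment of $\Gamma$ of length at least $r$ has an end within $\Lambda r/8$ of $z$, we charge $r$ to that segment. A segment is charged $O(1)$ times per level, and only at scales not exceeding its length. These charges total $O(T)$.

Otherwise, follow $\Gamma$ from $z$ in both directions to the first vertices $x^-$ and $x^+$ at distance at least $\Lambda r/16$ from $z$. They exist because $\Lambda r\le N\le5\operatorname{diam}X$. The arc from $x^-$ through $z$ to $x^+$ stays within $\Lambda r/8$ of $z$. The component of $x^\pm-z$ perpendicular to $v$ has length at most $2\omega(z)\le r$. So (EC.3) forces

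$$\langle x^\pm-z,v\rangle\le-(\Lambda/16-1)r.$$

Choose a signed coordinate function $\varphi$ with $\varphi(v)\ge1/\sqrt d$. Then $\varphi(x^\pm)\le\varphi(z)-r$.

Let $\varphi^*$ be the maximum of $\varphi$ on this arc. For each $\tau\in(\varphi^*-r,\ \varphi^*-r/2]$, some component of $\{\varphi>\tau\}$, taken in the parameter circle of $\Gamma$, lies inside the arc and has maximum $\varphi^*$. The pair consisting of $\tau$ and this component determines the power of two $r$, and then determines $z$ up to $O(1)$ choices. Thus the sum of $r(z)/2$ over the events that use $\varphi$ is at most a constant times

$$\int\#\{\text{crossings of the value }\tau\text{ by }\varphi\text{ along }\Gamma\}\,d\tau\le2T.$$

There are $2d$ choices of $\varphi$, which completes the proof. □

**Proof of Lemma 3.** A set $F(Q)$ at level $\ell$ has $O(1)$ edges. Their ends lie in $3Q$, so their lengths are between $r_\ell$ and $3\sqrt d\,b_\ell$. By (2), all their descendants lie within $7\sqrt d\,b_\ell$ of $Q$.

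Let $e$ be an edge of $G$ with no cut event in its support. By (P), all boxes of its support contain $e$, so they are nested. Let $Q_1$ be the largest and $Q_2$ the smallest. We claim that

$$e\text{ descends from an edge of }F(Q)\text{ for every box }Q\text{ with }Q_2\subseteq Q\subseteq Q_1.\tag{EC.4}$$

Let $Q$ have level $\ell$. The earliest ancestor of $e$ was added by level $\ell$, so $e$ has an ancestor $f$ at the end of that level. The last event in the support has level at least $\ell$, and it adds or uses an ancestor $f'$ of $e$. Either $f$ descends from $f'$, or $f$ is subdivided after level $\ell$. In both cases (P) gives $c(f)\le\Lambda'r_\ell$. Since $e\subseteq Q$, both ends of $f$ are within $2\Lambda'r_\ell\le b_\ell/2$ of $Q$. This proves (EC.4).

(a) An event is cut with probability at most $d(2\Lambda'+2)2^{-g}$. The edges whose support contains $z$ have total length $O(r(z))$, with a constant independent of $g$. By Lemma 2, for large $g$ the expected length discarded because of cut events is at most $\varepsilon T/2$.

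Now fix the translation and an edge $e$ with no cut event. Over the choice of $\nu$, it is discarded with probability at most $(\operatorname{depth}Q_2-\operatorname{depth}Q_1)/M$. The numerator counts the marked boxes $Q$ with $Q_2\subsetneq Q\subseteq Q_1$. By (EC.4), the expected length discarded in this way is at most

$$\frac1M\sum_{Q\text{ marked}}\ \sum_{f\in F(Q)}2c(f)=O(T)/M,$$

because each active box marks $O(1)$ boxes. The constant does not depend on $M$, so this is at most $\varepsilon T/2$ for large $M$.

(b) Active boxes are marked, so depth strictly increases from a box to a child box. A band contains $M$ depths, which gives the first assertion. If $e$ is kept, all active boxes between $Q_2$ and $Q_1$ have the same band. By (EC.4), each of them other than $Q_1$ is a child of the next larger one.

(c) The descendants of $F(Q)$ in $G$ have total length $O(r(Q))$. By (EC.4), they include all edges that are children of $Q$.

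For each child box $Q'$, choose an edge of $F(Q')$ that descends from $F(Q)$, and say that its descendants in $G$ *serve* $Q'$. They have total length at least $r(Q')$. It remains to show that one edge serves $O(M)$ children.

Let $x$ be an end of the edge. A served child of level $\ell$ is within $7\sqrt d\,b_\ell$ of $x$, so there are $O(1)$ such children per level. Let $Q'$ be a smallest one. If a served child has a coarser level $\ell$, then the level-$\ell$ box containing $Q'$ is within $14\sqrt d\,b_\ell$ of that child. This box is therefore marked, and it lies strictly between $Q'$ and $Q$. Since $Q'$ and $Q$ have the same band, there are fewer than $M$ such levels. □

**Proof of Lemma 4.** During level $\ell$, identify each inserted point with its cell. The *record* of a region lists the inserted points in it and the edges between them. For each edge it lists the status, the stored direction, the rank among parallel edges, the event that added its earliest ancestor, and the cycles through it.

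An insertion at level $\ell$ reads and changes the record only within distance $O(r_\ell)$ of its cell. It also reads rounded positions. An inserted point is the representative of every finer cell that contains it, so its rounded position is determined by the occupancy of the subcubes of its cell of side at least $\kappa r_\ell$. Insertions in the same round do not interact, and there are $O(1)$ rounds.

It follows that there is a constant $C$ with the following property. For every $x$ and $R'$, everything that happens at level $\ell$ within $R'r_\ell$ of $x$ is determined by the earlier record and these occupancies within $(R'+C)r_\ell$ of $x$. If $R'\ge C$, then $(R'+C)r_\ell\le R'r_{\ell-1}$. Level $0$ has only $O(1)$ cells. By induction, for any constant $R'$, a probe at $x$ with sufficiently large $R$ determines, at every level $\ell$, the record and all steps within $R'r_\ell$ of $x$.

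Whether a box of level $\ell$ is active or marked, its set $F(Q)$, and whether its events are cut depend only on such data within $O(r_\ell)$ of the box. A probe therefore determines these facts, and the depths and bands, for all boxes containing $x$. By (P), every step that adds, subdivides, or uses an ancestor of an edge takes place within a constant multiple of its own scale from that edge. So the probe also determines the descent relations that define parents.

For the same reason, a probe at one end of an edge of $G$ reveals its entire history. It names the ends only by their cells. Probes at the two named points decide whether these points are the inserted points of those cells. □

**Proof of Lemma 5.** For a vertex $v$ of the forest, let $L_v\subseteq\mathbb F_2^{\mathcal C}$ be the coordinate subspace of the cycles whose boxes are strict ancestors of $v$. Let $L_v^-$ be the coordinate subspace for $v$ and the boxes below it. A box has $O(1)$ cycles, so $\dim L_v\le h$ for a constant $h$. By Lemma 3(b), $a_e\in L_v\oplus L_v^-$ for every kept edge $e$ below $v$.

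A *partial solution* at $v$ is a pair $(y,Z)$ as in Fact 1, with $y\in L_v\oplus L_v^-$ and with $Z$ consisting of kept edges below $v$. Its *label* is

$$\bigl(y|_{L_v},\ \operatorname{span}\{a_e:e\in Z\}\cap L_v\bigr).$$

There are at most $S=2^{h+h^2}$ labels. For an attainable label $\sigma$, let $\Phi_v(\sigma;w)$ be the least cost $\sum_ew_e\mu_e(m_e)$ of a partial solution with that label, where the sum is over the kept edges below $v$. As a minimum of linear functions, it is homogeneous and superadditive in $w$.

A root $Q$ has only one label, and $\Phi_Q=\operatorname{opt}$ on weights supported below $Q$. Different trees use disjoint coordinates, so $\operatorname{opt}(c^{\rm kept})$ is the sum of the values $\Phi_Q(c)$ over the roots. The left inequality of the lemma now follows from concavity and unbiasedness.

Consider a box $Q$. Its children $v$ share one space $L=L_v$, and their spaces $L_v^-$ use disjoint coordinates. Partial solutions at the children can be combined exactly when they agree on $y|_L$ and the subspaces $W_v$ in their labels form a direct sum. The subspace in the resulting label is $(\bigoplus_vW_v)\cap L_Q$. Thus, for a set $\mathcal P(\sigma)$ of label assignments that does not depend on $w$,

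$$\Phi_Q(\sigma;w)=\min_{(\tau_v)\in\mathcal P(\sigma)}\ \sum_v\Phi_v(\tau_v;w).\tag{EC.5}$$

At most $h$ terms of the direct sum are nonzero. Hence, in each assignment, all but at most $h$ children have one common label $\tau^\circ=(y|_L,\{0\})$.

For a child $v$ and a label $\tau$ attainable at $v$, let

$$\xi_v(\tau)=\frac1D\sum_{\text{draws selecting }v}\frac{\Phi_v(\tau;\hat w_v)}{p_v},$$

where each draw uses its own copy of $\hat w_v$. Let $\xi_v(\tau)=0$ for other labels, and put $\Delta_v(\tau)=\xi_v(\tau)-\mathbb E\xi_v(\tau)$. For attainable $\tau$ we have $\mathbb E\xi_v(\tau)=\mathbb E\Phi_v(\tau;\hat w_v)$.

Each draw contributes to at most one child. Its summand is at most $H:=2C_1^Mr(Q)$. By independence, for each $\tau$,

$$\mathbb E\Bigl(\sum_v\Delta_v(\tau)\Bigr)^2\le H^2/D,\qquad\sum_v\mathbb E\Delta_v(\tau)^2\le H^2/D.$$

Comparing an assignment with its common label gives

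$$\Bigl|\sum_v\Delta_v(\tau_v)\Bigr|\le\Bigl(\sum_\tau\bigl(\textstyle\sum_v\Delta_v(\tau)\bigr)^2\Bigr)^{1/2}+2h\Bigl(\displaystyle\sum_{\tau,v}\Delta_v(\tau)^2\Bigr)^{1/2}.$$

The right side does not depend on the assignment. Its expectation is at most $\theta\,r(Q)$, where $\theta=2C_1^M(1+2h)\sqrt{S/D}$. By (EC.5) and superadditivity,

$$\mathbb E\Phi_Q(\sigma;\hat w_Q)\ \ge\ \mathbb E\min_{\mathcal P(\sigma)}\sum_v\xi_v(\tau_v)\ \ge\ \min_{\mathcal P(\sigma)}\sum_v\mathbb E\Phi_v(\tau_v;\hat w_v)-\theta\,r(Q).$$

There is no error at an edge. Induction with (EC.5) therefore gives

$$\mathbb E\Phi_Q(\sigma;\hat w_Q)\ge\Phi_Q(\sigma;c)-\theta\sum_{Q'}r(Q'),$$

where $Q'$ ranges over the boxes in the subtree of $Q$. Every active box is the box of an event, so summing over the roots proves the lemma. □

## EC.2. Proofs for §4

**Proof of Proposition 1.** Suppose $\operatorname{diam}X\ge N/5$. Since $0\le\mu_e\le2$, replacing $c$ by $c^{\rm kept}$ changes $\operatorname{opt}$ by at most twice the discarded length. By Lemma 2, we can choose $D$ so that the error in Lemma 5 is at most $\varepsilon T$. With Lemmas 1 and 3(a), this gives $|Y-T|\le4\varepsilon T$. We run the construction with $\varepsilon/4$.

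It remains to establish the form of $Y$. There are $N^{O(1)}$ choices for the translation, for $\nu$, and for a candidate root $Q$. Fix one choice. An *outcome* of the sampling is a $D$-ary tree of height at most $M$, in which each draw carries the name of a box, the name of an edge, or the word "nothing". There are $N^{O(1)}$ names and hence $N^{O(1)}$ outcomes. This list does not depend on $X$.

The contribution of an outcome to (3) is a product of $O(1)$ factors of the following kinds:

- the indicator that $Q$ is a root;
- for a draw at a box $Q'$ that selects $v$, the number $p_v\mathbb 1(v\text{ is a child of }Q')$;
- for an empty draw at $Q'$, one minus the sum of these numbers over all names $v$;
- the value $\operatorname{opt}(\hat w_Q)$, taken to be zero if a named edge is absent from $G$.

The numbers $p_v$ and the vector $\hat w_Q$ are determined by the names. In Fact 1, edges of weight zero can be removed from $Z$ without changing the cost. So $\operatorname{opt}(\hat w_Q)$ depends on $G$ only through the vectors $a_e$ of the sampled edges and through which of them is virtual.

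Expand the factors of the empty draws. By Lemma 4, this writes $Y$ as a sum of $N^{O(1)}$ terms, each determined by $O(1)$ probes at fixed points. Each term therefore depends on $O(\log N)$ fixed cubes.

To tabulate a term, consider each of its $N^{O(1)}$ occupancy patterns. If some admissible $X$ realizes the pattern, then so does the set of all grid points outside the cubes declared empty. We run the construction on that set. Unrealizable patterns receive the value zero. □

**Proof of Theorem 1.** Let $N=O(n)$ be a sufficiently large power of two with $N\ge20\sqrt d(n+1)/\varepsilon$. Fix the current city $i$. Also fix a distance $\rho>0$ from the depot to some city, with $\rho\ge c(0,i)$. Consider the sets $U$ for which the farthest city of $U\cup\{i\}$ is at distance exactly $\rho$ from the depot. States for which this distance is zero have value zero and need no terms.

Scale by $N/(4\rho)$, move the depot to $(N/2,\dots,N/2)$, and round each city within distance $\rho$ of the depot to a nearest integer point. Let $s$, $t$, and $X$ be the images of $i$, $0$, and $U\cup\{i,0\}$. Then $\operatorname{diam}X\ge N/5$.

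The scaled value of the state is at least $N/4$. Rounding changes the length of any path through the cities by at most $\sqrt d(n+1)\le\varepsilon N/20$. Proposition 1, applied with accuracy $\varepsilon/4$, therefore gives

$$\bigl|(4\rho/N)\,Y(X)-V(U,i)\bigr|\le(\varepsilon/2)\,V(U,i).$$

Write $E_A=\mathbb 1(U\cap A=\emptyset)$, so that $E_AE_{A'}=E_{A\cup A'}$ and $E_\emptyset=1$. The indicator that a fixed cube is unoccupied is zero if the cube contains $s$ or $t$. Otherwise it equals $E_A$, where $A$ is the set of cities rounded into the cube. A function of $O(\log N)$ such indicators is a multilinear polynomial with $N^{O(1)}$ monomials. Hence $Y$ is a linear combination of $N^{O(1)}$ functions $E_A$.

Let $A_>$ and $A_\ge$ be the sets of cities at distance greater than $\rho$ and at least $\rho$ from the depot. The indicator that the farthest distance equals $\rho$ is $E_{A_>}$ if $\rho=c(0,i)$, and $E_{A_>}-E_{A_\ge}$ otherwise. Multiply $(4\rho/N)Y$ by this indicator, sum over the at most $n$ values of $\rho$, and divide by $1+\varepsilon/2$. The result satisfies (1).

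Collecting the sets used for all $i$ gives $n^{O(1)}$ sets. The coefficients are obtained from the tables of Proposition 1 with $n^{O(1)}$ operations. □

**Proof of Corollary 1.** Take expectations in (1) with $i=0$. Under independence, $\Pr(U\cap A_k=\emptyset)$ is a product of at most $n$ known numbers. □

**Proof of Theorem 2.** (a) Divide a square unit grid into an even number $m$ of blocks, each with $b\times b$ points, where $b$ is a large constant. Put a red city and a blue city at each point. Put the depot and one more city $i$ at a corner. Then $n=2b^2m+1$. If the unvisited cities occupy exactly the points of $j$ blocks, the value of the state lies between $b^2j-1$ and $b^2j+Cbm$, for an absolute constant $C$.

Random selection gives $2^{\Omega(m)}$ sets $J$ of $m/2$ blocks each, such that $|J\cup J'|\ge5m/8$ for any two of them. Associate with $J$ the state with current city $i$ whose unvisited cities are all blue cities and the red cities of $J$. These states belong to one stage. If their number exceeds the product of the widths, two of them, for $J$ and $J'$, share a node in every network.

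From both states, visit the blue cities outside $J$ in the same order. The resulting states still share all nodes, so the VFA gives them the same value. One has true value at most $b^2m/2+Cbm$, and the other has true value at least $5b^2m/8-1$. Since $0.9\cdot5/8>1/2$, this contradicts (1) for large $b$.

(b) Put $q$ cities at a point at distance one from the depot, and put $q+1$ cities at the depot. Let one of the latter be the current city, and pair the remaining ones with the distant cities. For $x\in\{0,1\}^q$, let $U$ contain the distant city of pair $j$ if $x_j=1$, and its partner otherwise.

These states have the same stage and the same current city, and their value is $2\,\mathrm{OR}(x)$. On them, half of the VFA is a polynomial in $x$ of degree at most $\max_k|A_k|$, and it approximates $\mathrm{OR}$ within $1/10$. A polynomial that approximates $\mathrm{OR}$ on $\{0,1\}^q$ pointwise within $1/3$ has degree $\Omega(\sqrt q)$ (Nisan and Szegedy 1994). □
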